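# ARCHITECTURES FROM POTENTIALS: AN ALL-ORDER CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which architectures can a learnable potential generate? We classify them to all orders, assuming only permutation symmetry of the tokens. Consider deep networks built from gradient steps of real-analytic, permutation-invariant potentials, with learnable affine feature maps. For at least ten tokens and two features, their expressive power on generic inputs falls into exactly fourteen classes. Token-wise MLPs, linear attention, and Transformers are three of them. Every class is generated by potentials of degree at most four. The list grows at nine tokens and becomes infinite if the fields need not have potentials. The classification rests on a closure theorem for arbitrary $C^2$ potentials on arbitrary compact input sets. Token space splits into free and interacting sectors. Networks are affine on the free sectors and approximate every map that respects the symmetries of the interacting ones. In particular, analytic potentials that are neither quadratic nor decomposable on the subspace generated by a generic input produce linear attention through depth.

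## 1 INTRODUCTION

Many Transformer-like layers are gradient steps of a scalar objective (Ramsauer et al., 2021; Hoover et al., 2023; Yu et al., 2023). This suggests designing architectures by choosing potentials. Such a program needs to know when two potentials lead to different models.

Anonymous (2027) studies this question through a low-order expansion. Under invariance by all token isometries, the quadratic term of a potential gives linear feature mixing and the quartic term gives paired linear attention. That analysis excludes higher orders, activations, and softmax. It also exhibits an approximation floor for fields of bounded order and notes that the floor need not survive composition of layers.

We take composition into account from the start and identify an architecture with the maps its deep networks approximate. The key observation is that Jacobians of potential-generated fields are Hessians. They generate an algebra closed under transposition, and depth lets a network multiply its features by any element of that algebra. This is enough structure to determine the whole closure.

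**Contributions.**

(i) We classify all analytic, permutation-invariant, potential-generated architectures on generic inputs (Theorem 6). There are fourteen, and fourth order realizes each of them.

(ii) We determine the uniform closure for every family of $C^2$ potentials on every compact input set (Theorem 3). No symmetry, activation function, or nondegeneracy of the inputs is assumed. The required width is independent of accuracy and of the number of tokens.

(iii) We derive linear attention without a symmetry axiom (Corollary 7). We also compute the closures of isometry-invariant potentials and of the softmax log-partition potential, including rank-deficient inputs and repeated tokens (Corollaries 8 and 9).

## 2 BACKGROUND

**Notation.** Token space is $V=\mathbb R^N$. An input $X\in V^C=\mathbb R^{N\times C}$ has feature columns $x_c$ and token rows $X_{i:}$. We write $P_U$ for orthogonal projection onto $U$, $\mathbf 1$ for the all-ones vector, and $\mathfrak S_N$ for the permutation group. For $\Phi:V^k\to\mathbb R$, the gradient in column $a$ is $\partial_a\Phi(Z)\in V$. Its derivative in column $b$ is the *Hessian block* $H^\Phi_{ab}(Z)\in\operatorname{End}(V)$. Thus $(H^\Phi_{ab})^\top=H^\Phi_{ba}$. We write $H(Z)$ for an unspecified block.

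### 2.1 Potential-Generated Architectures

**Definition 1 (Architecture).** An architecture consists of a family $\mathcal P$ of $C^2$ potentials $V^k\to\mathbb R$ and a bias subspace $\mathcal B\subseteq V$. A network pads $X$ with a basis of $\mathcal B$ and with zero columns. It applies finitely many layers

$$Y\longmapsto Y+\nabla_Y\Big[\tfrac12\operatorname{Tr}(Y^\top YA)+h\,\Phi(YW)\Big]\tag{1}$$

and returns linear combinations of the columns. Each layer has its own $\Phi\in\mathcal P$, $h\in\mathbb R$, $W$, and symmetric $A$. For compact $K\subset V^C$, let $\mathcal T(K)\subseteq C(K,V)$ be the uniform closure of the output columns.

Let $\mathcal E$ be the smallest vector space of maps $V^C\to V$ that contains the columns $x_c$ and the constants in $\mathcal B$ and is closed under the operations

$$(t_1,\dots,t_k)\longmapsto\partial_a\Phi(t_1,\dots,t_k).$$

Its elements are *expressions*. Replacing each potential by its second-order Taylor polynomial at zero gives a finite-dimensional space $\mathcal E_{\rm lin}$ of affine expressions.

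**Lemma 1 (Fixed-Width Realization).** *The space $\mathcal T(K)$ is the uniform closure of $\mathcal E$ on $K$. Any $C'$ of its elements can be approximated simultaneously at width $C+\dim\mathcal B+k+C'$, with $|h|$ and $\|A\|$ arbitrarily small.*

It therefore suffices to study one output column. The proof is in Appendix A.

## 3 ALL-ORDER EFFECTIVE FIELDS

### 3.1 Sectors and Their Symmetries

A subspace $S\supseteq\mathcal B$ is *consistent* if $\partial_a\Phi(S^k)\subseteq S$ for all $a$ and $\Phi$. The smallest consistent subspace containing the columns of $X$ is

$$S(X)=\{t(X):t\in\mathcal E\}.$$

Hessian blocks at points of $S^k$ preserve a consistent subspace $S$.

**Definition 2 (Sectors).** A *sector* of $S$ is a minimal nonzero subspace $U\subseteq S$ preserved by all blocks $H(Z)$ with $Z\in S^k$. It is *free* if every $H(Z)|_U$ is independent of $Z\in S^k$, and *interacting* otherwise. A *symmetry* between sectors $U,U'$, possibly of different consistent subspaces, is a linear isomorphism $u:U\to U'$ satisfying

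$$uP_U\partial_a\Phi(Z)=P_{U'}\partial_a\Phi(uZ),\qquad uP_Ub=P_{U'}b$$

for all $\Phi$, $a$, $Z\in U^k$, and $b\in\mathcal B$.

**Lemma 2 (Sector Decomposition).** *Let $S$ be consistent.*

1. *For every sector $U$ and every $Z\in S^k$,*
$$P_U\partial_a\Phi(Z)=P_U\partial_a\Phi(P_UZ),\qquad H(Z)|_U=H(P_UZ)|_U.\tag{2}$$
2. *The interacting sectors are mutually orthogonal. The free sectors span their orthogonal complement in $S$.*
3. *Every symmetry is a multiple of an isometry. A symmetry from an interacting sector to itself is an isometry.*

### 3.2 The Closure of an Arbitrary Architecture

**Theorem 3 (Closure).** *Fix any architecture and any compact $K\subset V^C$. A continuous map $F:K\to V$ belongs to $\mathcal T(K)$ if and only if the following conditions hold.*

(a) *$F(X)\in S(X)$ for every $X\in K$.*

(b) *Let $X,X'\in K$, and let $u:U\to U'$ be a symmetry between interacting sectors of $S(X)$ and $S(X')$. If $uP_UX=P_{U'}X'$, then $uP_UF(X)=P_{U'}F(X')$.*

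(c) *There is one $\Lambda\in\mathcal E_{\rm lin}$ such that $P_UF(X)=P_U\Lambda(X)$ for every $X\in K$ and every free sector $U$ of $S(X)$.*

*Proof sketch.* The space $\mathcal T(K)$ is a module over the algebra generated by Hessian blocks evaluated on expressions. Two interacting sectors carry equivalent representations only when a symmetry matches their inputs. One element of $\mathcal T(K)$ therefore fits $F$ on all sectors carrying a given representation. Central elements separate inequivalent representations, and duality gives uniform approximation. Appendix B contains the complete proof. □

### 3.3 Axioms and the Fourteen Classes

**Axiom 1 (Analyticity).** Every potential is real analytic on $V^k$.

**Axiom 2 (Token Exchangeability).** Every potential satisfies $\Phi(\pi Z)=\Phi(Z)$ for all $\pi\in\mathfrak S_N$.

**Axiom 3 (Shared Biases).** The bias subspace is $\mathcal B=\mathbb R\mathbf 1$.

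**Scope of the axioms.** The axioms allow analytic activations, log-partition functions, and interactions among any number of tokens. They impose no attention structure and no bound on interaction order.

Under Axiom 1, let $s=\max_X\dim S(X)$, and call $X$ *regular* if $\dim S(X)=s$. Gram determinants of expressions are analytic. Hence the regular inputs form an open set of full measure, on which $S(X)$ varies analytically.

**Lemma 4 (Transport).** *Along a smooth path of consistent subspaces, orthogonal parallel transport preserves the potentials and biases and intertwines the gradients. Under Axiom 1, such an isometry exists between $S(X)$ and $S(X')$ for any two regular inputs.*

**Lemma 5 (Generation Dichotomy).** *Under Axioms 1–3, either $s=N$ or $s=C+1$.*

A generic input thus generates either all of token space or only $\operatorname{span}(\mathbf 1,x_1,\dots,x_C)$. This is what makes a classification possible when tokens outnumber features.

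Write $V=\mathbb R\mathbf 1\oplus V^\circ$, $z=\bar z\mathbf 1+z^\circ$, and $X=\mathbf 1m^\top+X^\circ$ for the decomposition into mean and centered parts. Let $Jz=\bar z\mathbf 1-z^\circ$ be inversion about the mean. Three groups fixing $\mathbf 1$ will occur, each with an associated potential $a_\Gamma$:

$$\begin{array}{c|ccc}\Gamma&O(V^\circ)&\mathfrak S_N\times\{I,J\}&\mathfrak S_N\\\hline a_\Gamma(z)&\|z^\circ\|^4&\sum_i(z_i^\circ)^4&\sum_i(z_i^\circ)^3\end{array}\tag{3}$$

**Table 1: The fourteen classes.** Here $w\in\mathbb R^C$, $b\in\mathbb R$, $\ell$ is affine, and $f$ is continuous. The map $F^\circ:(V^\circ)^C\to V^\circ$ is continuous and $\Gamma$-equivariant. Each of the last three rows occurs once for each group in (3).

| Class | Maps $F(X)$ | Generating potentials |
|---|---|---|
| Token-wise affine | $Xw+b\mathbf 1$ | none |
| Pooled affine | $X^\circ w+\ell(m)\mathbf 1$ | $\bar z^2$ |
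| Pooled MLP | $X^\circ w+f(m)\mathbf 1$ | $\bar z^3$ |
| Token-wise MLP | $(f(X_{i:}))_i$ | $\sum_i z_i^3$ |
| Reflected MLP | $J\,(f((JX)_{i:}))_i$ | $\sum_i(Jz)_i^3$ |
| Centered, $\Gamma$ | $F^\circ(X^\circ)+\ell(m)\mathbf 1$ | $a_\Gamma$ |
| Split, $\Gamma$ | $F^\circ(X^\circ)+f(m)\mathbf 1$ | $a_\Gamma,\ \bar z^3$ |
| Coupled, $\Gamma$ | all continuous $\Gamma$-equivariant maps | $a_\Gamma,\ \bar z\lVert z^\circ\rVert^2$ |

**Theorem 6 (Classification).** *Let $N\ge10$ and $C\ge2$. For every architecture satisfying Axioms 1–3, exactly one class in Table 1 has the following property. There is an open set $\mathcal G\subseteq\mathbb R^{N\times C}$ of full measure such that, for every compact $K\subset\mathcal G$, the space $\mathcal T(K)$ consists of the restrictions of that class to $K$. All fourteen classes occur, with the listed generators.*

*Proof sketch.* By Lemmas 4 and 5, the generated subspace carries an action of either $\mathfrak S_N$ or $O(C)$. This action permutes the interacting sectors and leaves few possible decompositions. The classification of reflection groups restricts their symmetries to (3). Theorem 3 then gives the table. Appendix C supplies the details. □

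## 4 CONSEQUENCES FOR ATTENTION AND SOFTMAX

The potential $\|z\|^4$ gives a tied linear-attention head. With shared biases, it generates the coupled $O(V^\circ)$ class. Adding the MLP potential $\sum_i z_i^3$ gives the coupled $\mathfrak S_N$ class, which contains every other class. On generic inputs, the pair "attention plus MLP" is therefore as expressive as any exchangeable potential. The remaining choices of potential give exactly thirteen proper subclasses.

Attention also appears when the potentials have no symmetry at all.

**Corollary 7 (Emergence of Attention).** *Assume only Axiom 1, and let $S=S(X)$ for a regular input. At least one of the following holds.*

1. *All potentials have degree at most two on $S^k$.*
2. *There is a nontrivial orthogonal splitting $S=U\oplus U'$ such that every potential on $S^k$ is a function of $P_UZ$ plus a function of $P_{U'}Z$.*
3. *Every untied linear-attention head $X\mapsto XB_1X^\top XB_2$ is approximated uniformly on compact sets of regular inputs.*

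The next two results hold on every compact set.

**Corollary 8 (Token-Isometry Invariance).** *Let $\mathcal B=0$, and let the potentials be $C^2$ and $O(N)$-invariant. Suppose that, for a unit vector $e$ and some $\Phi$, the function $r\mapsto\Phi(er^\top)$ on $\mathbb R^k$ is not a polynomial of degree at most two. Then $\mathcal T(K)$ consists of the restrictions of all continuous $O(N)$-equivariant maps.*

For real states, the quartic theory of Anonymous (2027) therefore loses nothing under composition. Conversely, $\|z\|^6$ generates attention although its quartic term vanishes.

**Corollary 9 (Softmax Log-Partition).** *Take $\mathcal B=\mathbb R\mathbf 1$ and the single potential*

$$\Phi(q,\kappa)=\sum_i\log\sum_j e^{q_i\kappa_j}.$$

*Then $\mathcal T(K)$ consists of the restrictions of the continuous permutation-equivariant maps $F$ for which $m\mapsto F(\mathbf 1m^\top)$ is affine.*

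Appendix D proves these corollaries.

**Sharpness.** The bound $N\ge10$ cannot be lowered to nine. For $N=9$, the roots $e_i-e_j$ extend to an $E_8$ root system in $V^\circ$. For large $r$, the potential $\sum_{\alpha\in E_8}\langle\alpha,z\rangle^{2r}$ is invariant under its Weyl group but not under $O(V^\circ)$. It generates a class outside the table.

Potential generation is also essential. For even $d\ge2$, use the untied operation $z\mapsto\|z^\circ\|^d\mathbf 1$ in place of a gradient. Its expressions are $Xw+(b+p(X^\circ))\mathbf 1$, where $p$ lies in the span of the polynomials $\|X^\circ w'\|^d$. These finite-dimensional spaces are distinct, so they give infinitely many classes.

## 5 RELATED WORKS

Yun et al. (2020) prove universality for standard Transformers. Cheng et al. (2025) give sufficient conditions in $L^p$ for general token mixers combined with token-wise feed-forward layers. Pacini et al. (2025) characterize the closures of deep permutation-equivariant networks with pointwise activations. Marcotte & Bruna (2026) establish interpolation results for residual softmax attention. Gai et al. (2026) determine the Lie algebra of untied linear attention and represent every Gram-polynomial map at optimal depth. Their results cover the untied polynomial counterpart of Corollary 8, and the Gram description of equivariant maps is classical (see Villar et al., 2021). These works fix the attention mechanism or assume a token-wise nonlinearity. Here the potential is arbitrary, and every non-universal outcome is identified as well.

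Several ideas in the proofs have earlier sources. Describing expressions by isomorphisms between subalgebras comes from universal algebra (Pixley, 1971). The proof of Theorem 3 follows the tradition of matrix-valued Stone–Weierstrass theorems (Kaplansky, 1951; Fell, 1961), with the annihilating-measure method of de Branges (1959). Lemma 1 adapts the register reuse of Ben-Or & Cleve (1992). Lemma 4 uses the transport of Kato (1950). Groups between $\mathfrak S_N$ and $O(N)$ also appear in Banica & Speicher (2009), under an additional combinatorial hypothesis.

## 6 CONCLUSION AND PERSPECTIVES

The expressive power of a potential-generated architecture is determined by its consistent subspaces, its free sectors, and the symmetries of its interacting sectors. For analytic exchangeable potentials on generic inputs, this leaves fourteen classes, all realized by fourth order. The results concern real states and a fixed token count, and they give no depth rate. Quantitative simulation within a class, uniformity in context length, and causal masks remain open.

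## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Transformers as effective fields: From symmetry breaking to architecture. Submission to *ICLR*, 2027.

T. Banica and R. Speicher. Liberation of orthogonal Lie groups. *Advances in Mathematics*, 222, 2009.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21, 1992.

N. Bourbaki. *Lie Groups and Lie Algebras, Chapters 4–6*. Springer, 2002.

J. Cheng, T. Lin, Z. Shen, and Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. arXiv:2506.23551, 2025.

L. de Branges. The Stone–Weierstrass theorem. *Proceedings of the AMS*, 10, 1959.

J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

M. L. Eaton and M. D. Perlman. Generating $O(n)$ with reflections. *Pacific Journal of Mathematics*, 73, 1977.

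J. M. G. Fell. The structure of algebras of operator fields. *Acta Mathematica*, 106, 1961.

K. Gai, X. Li, and S. Zhang. Lie generation and optimal-depth representation for unnormalized linear attention. arXiv:2612.06913, 2026.

B. Hoover et al. Energy transformer. *NeurIPS*, 2023.

I. Kaplansky. The structure of certain operator algebras. *Transactions of the AMS*, 70, 1951.

T. Kato. On the adiabatic theorem of quantum mechanics. *Journal of the Physical Society of Japan*, 5, 1950.

S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

M. Pacini, M. Petrache, B. Lepri, S. Trivedi, and R. Walters. On universality of deep equivariant networks. arXiv:2510.15814, 2025.

A. F. Pixley. The ternary discriminator function in universal algebra. *Mathematische Annalen*, 191, 1971.

H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.

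S. Villar et al. Scalars are universal: Equivariant machine learning, structured like classical physics. *NeurIPS*, 2021.

Y. Yu et al. White-box transformers via sparse rate reduction. *NeurIPS*, 2023.

C. Yun et al. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

## A Expanded Proofs

**Proof of Lemma 1.** Every column computed by a network is an expression. For the converse, use the input and bias columns, $k$ work columns $y_1,\dots,y_k$, and $C'$ output columns. Let $z$ be an output column.

Let $\mathcal M$ consist of the locally uniform limits of compositions of small layers at this width. It is closed under composition and locally uniform limits. It contains all linear changes of columns with positive determinant, since symmetric matrices near the identity generate that group.

Scale $z$ by $\varepsilon$, apply the layer with potential $\varepsilon\Phi(y_1,\dots,y_a+z,\dots,y_k)$, and scale $z$ by $\varepsilon^{-1}$. As $\varepsilon\downarrow0$, this converges to the shear $z\leftarrow z+\partial_a\Phi(y)$.

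Regard expressions as functions of the input and bias columns. Call $t$ *available* if the shear $z\leftarrow z+t$ lies in $\mathcal M$. Linear conjugation then lets us add any multiple of $t$ to any work or output column. Available expressions form a vector space containing the inputs and biases. If $t=(t_1,\dots,t_k)$ has available entries, perform

$$y\leftarrow\varepsilon y,\quad y\leftarrow y+t,\quad z\leftarrow z+\partial_a\Phi(y),\quad y\leftarrow y-t,\quad y\leftarrow\varepsilon^{-1}y.$$

This restores $y$ and adds $\partial_a\Phi(t+\varepsilon y)$ to $z$. Letting $\varepsilon\downarrow0$ shows that $\partial_a\Phi(t)$ is available. Hence every expression is available, and the outputs can be filled in turn. □

**Proof of Lemma 2.** The Hessian blocks are closed under transposition. Orthogonal complements of invariant subspaces are therefore invariant, and $S$ is an orthogonal sum of sectors. On $S^k$, the derivative of $P_U\partial_a\Phi$ vanishes along $(S\cap U^\perp)^k$. This gives the first identity in (2), and differentiation gives the second.

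Let $U$ be interacting. By (2), some $H(Z)-H(0)$ with $Z\in U^k$ is nonzero on $U$ and zero on every sector orthogonal to $U$. As a representation of the Hessian algebra, $U$ is thus inequivalent to all those sectors. It is an entire isotypic component of $S$, so every other sector is orthogonal to it. This proves part 2.

Differentiating the definition of a symmetry gives $uH(Z)=H(uZ)u$ on $U$. Together with its transpose, this shows that $u^\top u$ commutes with every block on $U$. Its eigenspaces are invariant, so $u=\lambda o$ with $\lambda>0$ and $o$ an isometry.

Suppose $U'=U$ and $\lambda\ne1$. After inverting $u$ if necessary, $\lambda<1$. On $U$,

$$o^r\big(H(Z)-H(0)\big)o^{-r}=H(u^rZ)-H(0)\longrightarrow0.$$

The left side has constant norm, so $U$ is free. □

## B Complete Proof of the Closure Theorem

Write $\mathcal T=\mathcal T(K)$. By Lemma 1 and continuity, it is closed under the operations $\partial_a\Phi$. Let $\mathcal A$ be the real unital algebra of matrix functions on $K$ generated by

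$$X\longmapsto H^\Phi_{ab}(t(X)),\qquad t\in\mathcal E^k.$$

It is closed under transposition. For $v\in\mathcal T$, the product $H^\Phi_{ab}(t)v$ is a uniform limit of difference quotients of $\partial_a\Phi$. Consequently,

$$\overline{\mathcal A}\,\mathcal T\subseteq\mathcal T,\qquad\mathcal E_{\rm lin}|_K\subseteq\mathcal T.\tag{4}$$

Evaluation at $X$ makes $V$ an $\mathcal A$-module. The sectors of $S(X)$ are exactly the irreducible submodules of $S(X)$.

**Necessity.** Expressions satisfy (a). They satisfy (b) by induction using (2), and both conditions pass to limits. On a free sector, each operation agrees with its linearization at zero. By induction, every expression agrees on all free sectors with the expression obtained by linearizing its operations. The restrictions of $\mathcal E_{\rm lin}$ to the free sectors form a finite-dimensional, hence closed, space. Thus (c) also passes to limits.

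**Sufficiency.** Let $F$ satisfy (a)–(c). By (4) and necessity, we may subtract $\Lambda$. We then have $P_UF(X)=0$ on every free sector.

*Step 1: Equivalent interacting sectors are related by a symmetry.* Let $U\subseteq S(X)$ be interacting, and let $U'\subseteq S(X')$ be a sector equivalent to it as an $\mathcal A$-module. Consider

$$R=\{(P_Ut(X),P_{U'}t(X')):t\in\mathcal T\}.$$

By (4), this is a submodule of $U\oplus U'$ that projects onto both factors. By irreducibility, it is either the whole sum or the graph of an isomorphism.

Suppose it is the whole sum. For any $Z\in U^k$, choose $t\in\mathcal T^k$ with $P_Ut(X)=Z$ and $P_{U'}t(X')=0$. Apply the fixed module equivalence to $H(t)\in\overline{\mathcal A}$. By (2), it conjugates $H(Z)|_U$ to $H(0)|_{U'}$. This makes $U$ free, a contradiction.

Thus $R$ is the graph of an isomorphism $u$, and

$$uP_Ut(X)=P_{U'}t(X')\qquad(t\in\mathcal T).\tag{5}$$

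The space $\mathcal T$ contains the inputs and biases and is closed under the operations. Hence (2) and (5) show that $u$ is a symmetry with $uP_UX=P_{U'}X'$. In particular, $U'$ is interacting.

*Step 2: Central elements label the representations.* Choose a dense sequence $a_1,a_2,\dots$ in the unit ball of $\mathcal A$ for the uniform operator norm. At each $X$, define an operator on $\operatorname{End}(V)$ by

$$\Delta_X(b)=\sum_{j\ge1}2^{-j-2}\,[a_j(X)^\top,[a_j(X),b]].$$

For the Frobenius inner product, $0\preceq\Delta_X\preceq I$. Its kernel is the commutant of $\mathcal A(X)$. Therefore

$$c_i(X)=\lim_{r\to\infty}(I-\Delta_X)^r\,\frac{a_i(X)+a_i(X)^\top}{2}\tag{6}$$

exists and is the orthogonal projection of a symmetric matrix onto that commutant. It is symmetric and belongs to $\mathcal A(X)$. As a function of $X$, it is a bounded pointwise limit of elements of $\overline{\mathcal A}$.

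It follows that $c_i(X)$ is scalar on each irreducible submodule $U\subseteq V$. Commutators of elements of $\mathcal A(X)$ have zero trace on $U$, so this scalar is

$$\zeta_i=\operatorname{Tr}(a_i(X)|_U)/\dim U.$$

Call $\zeta\in\Omega=[-1,1]^{\mathbb N}$ the *label* of $U$. It determines the normalized character of $U$ on $\mathcal A$. For two inequivalent irreducible modules, the density theorem gives an element acting as the identity on one and as zero on the other. Equal labels therefore imply equivalence, even at different inputs.

The projection onto the sum of the submodules with label $\zeta$ is

$$P(X,\zeta)=\lim_{r\to\infty}\exp\Big(-r\sum_i2^{-i}(c_i(X)-\zeta_iI)^2\Big).$$

This formula shows that it is jointly Borel.

*Step 3: One expression fits each label.* For every $\zeta$, there is $t_\zeta\in\mathcal T$ such that

$$P(X,\zeta)F(X)=P(X,\zeta)t_\zeta(X)\qquad\text{for all }X\in K.\tag{7}$$

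Both maps take values in $S(X)$, so it suffices to match them on the sectors with label $\zeta$. If no such sector is interacting, take $t_\zeta=0$. Otherwise, choose an interacting one in some $S(X_*)$. By (a), choose an expression with $t_\zeta(X_*)=F(X_*)$. Step 1, equation (5), and (b) give agreement on every sector with that label.

*Step 4: Duality.* Any continuous functional annihilating $\mathcal T$ has the form

$$v\longmapsto\int_K\langle v,\xi\rangle\,d\nu,$$

where $\nu$ is a finite positive measure and $\xi$ is bounded and Borel. By Hahn–Banach, it suffices to show that it annihilates $F$.

The finite measures $\sum_\zeta\operatorname{Tr}P(X,\zeta)\,\delta_\zeta$ form a Borel kernel from $K$ to $\Omega$. Indeed, they integrate a polynomial $g$ in finitely many coordinates to $\operatorname{Tr}g(c(X))$, and these polynomials are dense in $C(\Omega)$. Integrating the kernel against $\nu$ gives a finite measure $\tilde\nu$ on $K\times\Omega$. Set

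$$\eta(X,\zeta)=P(X,\zeta)\xi(X)/\operatorname{Tr}P(X,\zeta),$$

with value zero when the projection vanishes. For $t\in\mathcal T$, equations (4) and (6) and dominated convergence give

$$\int g(\zeta)\langle t(X),\eta(X,\zeta)\rangle\,d\tilde\nu=\int\langle g(c(X))t(X),\xi(X)\rangle\,d\nu=0.$$

Disintegrate $\tilde\nu$ over $\Omega$, with marginal $\rho$ and conditional measures $\nu_\zeta$. Density of the polynomials and separability of $\mathcal T$ imply that, for $\rho$-almost every $\zeta$,

$$\int\langle t(X),\eta(X,\zeta)\rangle\,d\nu_\zeta(X)=0\qquad\text{for all }t\in\mathcal T.$$

For each such $\zeta$, take $t=t_\zeta$. By (7), the same integral vanishes with $F$ in place of $t$. No measurable choice of $t_\zeta$ is needed. Integrating over $\zeta$ gives $\int\langle F,\xi\rangle\,d\nu=0$. □

## C Complete Proof of the Classification

### C.1 Transport and Generation

**Proof of Lemma 4.** Let $S_\theta$ be a smooth path of consistent subspaces, with projections $P_\theta$. Starting from the inclusion of $S_0$, solve

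$$\dot\iota_\theta=[\dot P_\theta,P_\theta]\iota_\theta.$$

The generator is skew-symmetric, and $[[\dot P,P],P]=\dot P$. Thus $\iota_\theta$ is an isometry onto $S_\theta$. Its velocity $\dot P_\theta\iota_\theta$ is orthogonal to $S_\theta$. It fixes $\mathcal B$, because $\dot P_\theta b=0$ for $b\in\mathcal B$. Consistency gives

$$\frac{d}{d\theta}\Phi(\iota_\theta Z)=\sum_a\langle\partial_a\Phi(\iota_\theta Z),\dot\iota_\theta z_a\rangle=0.$$

On a consistent subspace, the gradient of the restricted potential is the full gradient. Hence $\iota_\theta$ intertwines the gradients.

Now join regular inputs $X,X'$ by a segment $X_\theta$. Choose $s$ expressions forming a basis at $X$. Their exterior product along the segment is analytic and has finitely many zeros. Dividing out those zeros gives an analytic path of $s$-dimensional subspaces. It equals $S(X_\theta)$ except at finitely many parameters. By continuity, it is consistent throughout and ends at $S(X')$. □

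**Proof of Lemma 5.** Suppose $s<N$. Choose a regular $X$ with distinct rows and with $[\mathbf 1\mid X]$ of maximal rank. Then $C+1\le s$, and we must prove the reverse inequality.

Let $S=S(X)$ and $P=P_S$. Let $P'_Y$ be the derivative of $P_{S(X)}$ in direction $Y\in V^C$. It is symmetric and exchanges $S$ with $S^\perp$. For a root $\alpha=e_i-e_j$, set

$$\hat\alpha=(I-P)\alpha,\qquad T_\alpha=\{P'_Y\hat\alpha:Y\in V^C\}\subseteq S.$$

Differentiating $P_{S(X)}X=X$ gives $P'_YX=(I-P)Y$. Hence

$$X^\top P'_Y\hat\alpha=Y^\top\hat\alpha.\tag{8}$$

We first show that

$$\dim(T_\alpha+\mathbb RP\alpha)\le C.\tag{9}$$

The hyperplane $\alpha^\perp$ is consistent, since it is the fixed space of a transposition. For $X'$ near $X$, let $\iota_{X'}:S\to S(X')$ be transport along the segment, and put $w(X')=\iota_{X'}^\top\alpha$. By Lemma 4, $S\cap w(X')^\perp$ is consistent. Moreover, $w(X)=P\alpha$, which is nonzero because the rows are distinct. The derivative of $w$ in direction $Y$ is $P'_Y\hat\alpha$.

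If (9) fails, we obtain a $C$-parameter family $w(\theta)$ for which $w(0),\partial_1w(0),\dots,\partial_Cw(0)$ are independent. Choose $Z\in S^C$ with

$$Z^\top w(0)=0,\qquad Z^\top Dw(0)=I_C.$$

By the implicit function theorem, every $Z'\in S^C$ near $Z$ satisfies $Z'^\top w(\theta)=0$ for some small $\theta$. Its columns then lie in a proper consistent subspace of $S$. But the tuples generating $S$ are dense in $S^C$, because an analytic Gram determinant is nonzero at $X\in S^C$. This contradiction proves (9).

Call $ij$ an edge if $\hat\alpha\ne0$ for $\alpha=e_i-e_j$. For an edge, (8) and (9) show that $X^\top:T_\alpha\to\mathbb R^C$ is an isomorphism and that $P\alpha\in T_\alpha$.

Take adjacent edges with roots $\alpha=e_i-e_j$ and $\beta=e_j-e_l$. If $\hat\alpha$ and $\hat\beta$ are parallel, then $T_\alpha=T_\beta$. Otherwise, given $v\in T_\alpha$, choose $Y$ with $Y^\top\hat\alpha=X^\top v$ and $Y^\top\hat\beta=0$. The two isomorphisms give $P'_Y\hat\alpha=v$ and $P'_Y\hat\beta=0$. Thus $v\in T_{\alpha+\beta}$. Exchanging the roots and comparing dimensions gives $T_\alpha=T_{\alpha+\beta}=T_\beta$.

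Since $0\ne S^\perp\subseteq V^\circ$, the vectors $(I-P)e_i$ are not all equal. The edges therefore form a connected complete multipartite graph. Their roots span $V^\circ$, and their spaces $T_\alpha$ coincide. This common $C$-dimensional space contains $PV^\circ=S\cap V^\circ$. Hence $s-1\le C$. □

### C.2 The Possible Symmetry Groups

We use three published facts.

- For $N\ge7$, the subgroups of $\mathfrak S_N$ of index at most $N$ are the whole group, the alternating group, and the point stabilizers (Dixon & Mortimer, 1996, §5.2).
- An infinite irreducible subgroup of $O(n)$ that is the closure of a group generated by reflections equals $O(n)$ (Eaton & Perlman, 1977).
- The finite irreducible real reflection groups of rank $n\ge9$ have types $A_n$, $B_n$, and $D_n$. The isometry group of the $A_n$ root system is $\mathfrak S_{n+1}\times\{\pm I\}$ (Bourbaki, 2002).

**Lemma 10 (Intermediate Groups).** *For $N\ge10$, the closed groups between $\mathfrak S_N$ and $O(V^\circ)$ are the three groups in (3).*

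*Proof.* Let $\Gamma$ be such a group, and let $\Gamma_r$ be the closure of the subgroup generated by its reflections. It contains $\mathfrak S_N$ and is therefore irreducible. If it is infinite, it equals $O(V^\circ)$.

Suppose it is finite. Types $B_{N-1}$ and $D_{N-1}$ permute $N-1$ orthogonal lines spanning $V^\circ$. By the first fact, the alternating group would preserve each line. Being perfect, it would act trivially on $V^\circ$, which is false. Thus $\Gamma_r$ has type $A_{N-1}$ and equals $\mathfrak S_N$. The group $\Gamma$ normalizes it and hence preserves its roots. The third fact finishes the proof. □

We also use an extension argument. Let $\Gamma$ be a compact orthogonal group, and let $F$ be continuous on a compact set $K$. Suppose $F(\gamma X)=\gamma F(X)$ whenever $X,\gamma X\in K$. Then $F$ extends continuously to $\Gamma K$ through the quotient map $\Gamma\times K\to\Gamma K$. Tietze extension followed by averaging gives a global continuous equivariant extension.

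### C.3 Proof of Theorem 6

Let $\mathcal G$ consist of the regular inputs for which $[\mathbf 1\mid X]$ has maximal rank. For $X\in\mathcal G$, write $S=S(X)=\mathbb R\mathbf 1\oplus S^\circ$. Lemma 5 leaves two cases.

*Case I: $S=V$.* The group $\mathfrak S_N$ permutes the interacting sectors. Suppose a transposition $\pi$ moves one of them, $U$. Then $\pi U\perp U$, so the rank-one map $I-\pi$ is injective on $U$. Thus $U$ is a line.

Its orbit consists of orthogonal lines whose span contains a root, and hence contains $V^\circ$. The orbit has $N-1$ or $N$ elements, so the stabilizer of $U$ is a point stabilizer. It follows that $U=\mathbb R(e_i+\lambda\mathbf 1)$. Orthogonality of the orbit gives

$$2\lambda+N\lambda^2=0.$$

If $\lambda=0$, the sectors are the coordinate lines. Their symmetries are exactly $e_i\mapsto e_j$, because a symmetry preserves the projected bias. Theorem 3 requires only that $F(X)_i=F(X')_j$ whenever $X_{i:}=X'_{j:}$. By compactness and Tietze extension, this is the token-wise MLP class. If $\lambda=-2/N$, the sectors are the lines $\mathbb RJe_i$. Conjugating by $J$ gives the reflected MLP class.

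Otherwise, every interacting sector is $\mathfrak S_N$-invariant and equals $\mathbb R\mathbf 1$, $S^\circ$, or $S$. If $S^\circ$ or $S$ is an interacting sector, Lemmas 2 and 10 show that its symmetries form one of the groups $\Gamma$ in (3).

*Case II: $S=\operatorname{span}(\mathbf 1,x_1,\dots,x_C)\ne V$.* By density, every $(C+1)$-dimensional subspace containing $\mathbf 1$ is consistent. Rotate a unit vector $v\in S^\circ$ through angle $\pi$ in the plane spanned by $v$ and a unit vector in $S^\perp$. This is parallel transport around a loop, and it induces the reflection in $v$. These reflections generate $O(S^\circ)$. Together with Lemma 4, this shows that every isometry fixing $\mathbf 1$ between two such subspaces preserves the potentials.

The connected group $SO(S^\circ)$ preserves each of the finitely many interacting sectors. Since $C\ge2$, each is again $\mathbb R\mathbf 1$, $S^\circ$, or $S$. By Lemma 2, symmetries between sectors of the last two kinds are exactly the restrictions of elements of $\Gamma=O(V^\circ)$. The sector pattern is independent of $X$ by Lemma 4. Finally, every $O(V^\circ)$-equivariant map satisfies condition (a), since its value is fixed by the stabilizer of $X$.

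*Reading off the remaining classes.* By exchangeability, each $\partial_a\Phi(0)$ is a multiple of $\mathbf 1$. Each $H(0)$ is scalar on $\mathbb R\mathbf 1$ and on $V^\circ$. Hence $\mathcal E_{\rm lin}$ is the token-wise affine class if these two scalars always agree, and the pooled affine class otherwise.

The only symmetry of the sector $\mathbb R\mathbf 1$ is the identity. Its dimension rules out a symmetry with $S^\circ$. Theorem 3 and the extension argument now give:

| Interacting sectors | Class |
|---|---|
| none | token-wise affine or pooled affine |
| $\mathbb R\mathbf 1$ | pooled MLP |
| $S^\circ$ | centered, $\Gamma$ |
| $\mathbb R\mathbf 1$ and $S^\circ$ | split, $\Gamma$ |
| $S$ | coupled, $\Gamma$ |

With the two MLP classes from Case I, this gives fourteen.

*Realization.* In Case II, every one-column potential is $O(V^\circ)$-invariant. A listed family without this invariance therefore falls in Case I. The first five rows of Table 1 follow directly from their Hessians.

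For $a_\Gamma$ alone, $\mathbb R\mathbf 1$ is free and the Hessian on $S^\circ$ is nonconstant. Adding $\bar z^3$ makes $\mathbb R\mathbf 1$ interacting. Adding $\bar z\|z^\circ\|^2$ instead destroys the invariance of $\mathbb R\mathbf 1$ under the Hessians. This last potential is $J$-invariant and has a nonzero third derivative in three distinct tokens, which excludes the token-wise and reflected classes. In each case, the symmetry group is the largest group in (3) preserving $a_\Gamma$, namely $\Gamma$.

*Uniqueness.* The fourteen sets of maps are distinct. Each is defined by equivariance, affinity, or independence of specified variables. For a continuous map, these identities extend from an open dense set to all inputs. Two different classes therefore cannot have the same restrictions to every compact subset of such a set. □

## D Proofs for Attention and Softmax

**Proof of Corollary 7.** If $S$ has a nontrivial Hessian-invariant splitting, the mixed second derivatives vanish and alternative 2 holds. If $S$ is zero or a single free sector, alternative 1 holds. Otherwise, $S$ is a single interacting sector, and by Lemma 4 so is $S(X')$ for every regular $X'$.

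Composing a symmetry with transport and applying Lemma 2 shows that every symmetry between these sectors is an isometry. Thus $uX=X'$ implies $X^\top X=X'^\top X'$. Each column of $XB_1X^\top XB_2$ satisfies (a) and (b), while (c) is vacuous. □

**Proof of Corollary 8.** Every subspace is the fixed space of a subgroup of $O(N)$ and is therefore consistent. Hence $S=S(X)$ is the column space of $X$. If $S\ne0$, the hypothesis gives a nonconstant Hessian on $S$, so an interacting sector exists. The connected group $SO(S)$ preserves this sector and acts irreducibly on $S$. The sector is therefore $S$ itself.

By Lemma 2, symmetries between column spaces are exactly their isometries, and these extend to $O(N)$. Apply Theorem 3 and the extension argument of Appendix C.2. □

**Proof of Corollary 9.** We have $\partial_\kappa\Phi(\mathbf 1,\kappa)=N\operatorname{softmax}(\kappa)$. A consistent subspace containing $\kappa$ therefore contains the entrywise exponentials $e^{\theta\kappa}$, and hence $\kappa^{\odot2}$. By polarization, it is a unital subalgebra of $\mathbb R^N$. Together with exchangeability, this identifies $S(X)$ as the space of vectors constant on each class of equal tokens. Every permutation-equivariant map takes its value in this space.

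If all tokens agree, then $S(X)=\mathbb R\mathbf 1$. This sector is free, because $\Phi(q\mathbf 1,\kappa\mathbf 1)=Nq\kappa+N\log N$ for scalars $q,\kappa$.

Otherwise, choose a nonconstant $\kappa\in S(X)$. Then

$$H_{qq}(q,\kappa)=\operatorname{diag}(v(q_i)),$$

where $v(\theta)$ is the variance of $\kappa$ under weights proportional to $e^{\theta\kappa_j}$. It is positive at zero and tends to zero as $\theta\to\infty$. Taking $q$ to be a large multiple of a class indicator shows that the projection onto that class belongs to the Hessian algebra. The block $H_{\kappa\kappa}(\mathbf 1,0)=I-\mathbf 1\mathbf 1^\top/N$ couples all classes. Hence $S(X)$ is a single interacting sector.

A symmetry $u$ between two such sectors fixes $\mathbf 1$, so it is an isometry by Lemma 2. It also commutes with softmax. For centered $\kappa$,

$$N\operatorname{softmax}(\theta\kappa)=\mathbf 1+\theta\kappa+\frac{\theta^2}{2}\Big(\kappa^{\odot2}-\frac{\|\kappa\|^2}{N}\mathbf 1\Big)+O(\theta^3).$$

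Thus $u$ preserves entrywise squares and is an algebra isomorphism. It maps class indicators to class indicators of the same norm, so it is the restriction of a permutation.

Conditions (a) and (b) therefore hold for every permutation-equivariant map. Condition (c) says that the map is affine on constant sequences. Conversely, every element of $\mathcal T(K)$ is equivariant and satisfies (c). To extend it, subtract $\Lambda$, set the difference to zero on all constant sequences, and apply Tietze extension and averaging. Adding $\Lambda$ back gives a global map of the stated form. □
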